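\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[OPTIMAL SWITCHING WITH NONLINEAR FILTERS]{OPTIMAL SWITCHING WITH NONLINEAR FILTERS: FIRST ORDER CONVERGENCE AND POLYNOMIAL WORK FOR SMOOTH DATA AND STRICTLY SUBADDITIVE COSTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

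\begin{abstract}
We study optimal switching when the payoffs depend on a diffusion which is seen only through noisy observations. Li, Nystr\"om and Olofsson proved convergence of a regression Monte Carlo scheme for this problem in the Kalman--Bucy case, for switching costs depending only on time, with an error $(\delta\log(1/\delta))^{1/2}$ in the time step $\delta$. We also allow nonlinear dynamics and state dependent costs. The data are then assumed to be of class $C^{2,1}_b$, and the costs are bounded away from zero and obey the triangle inequality. We construct a simulation scheme with $L^2$-error $O(\delta+M^{-1/2}+\e)$, where $M$ is a number of particles and $\e$ a tolerance. If the triangle inequality is uniformly strict, which is automatic for two modes, the work needed for accuracy $\varepsilon$ is polynomial in $1/\varepsilon$. The exponent is very large, but it is an absolute constant, independent of the dimensions and of the number of modes. Without strictness the work is $\exp(O(\log^2(1/\varepsilon)))$.
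\end{abstract}
\maketitle

\section{Introduction}
\noindent
Optimal switching is a standard model for valuing a facility, such as a power plant, whose operating mode can be changed at a cost. In many applications the factors which drive the profit are not observed directly. We describe them by a signal $X$ in $\R^{N_1}$, and the available data by an observation $Y$ in $\R^{N_2}$:
\begin{equation}\label{sde}
\begin{aligned}
dX_t&=b(X_t,t)\,dt+\sigma(X_t,t)\,dW_t, & X_0&\sim\pi_0,\\
dY_t&=h(X_t,t)\,dt+dU_t, & Y_0&=y.
\end{aligned}
\end{equation}
Here $W,U$ are standard Brownian motions and $X_0,W,U$ are independent. Write $Z_t=(X_t,Y_t,t)$. A strategy $\mu$ consists of $\mathcal F^Y$-stopping times $\tau_1\le\tau_2\le\dots$, of which a finite number $\NN(\mu)$ are smaller than $T$, and of $\mathcal F^Y_{\tau_n}$-measurable modes $\iota_n\in\{1,\dots,d\}$. Let $\mu_s$ be the mode in use at time $s$. The value, starting in mode $\iota_0=i$, is
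\begin{equation}\label{value}
v_i=\sup_\mu\E\Big[\int_0^Tf_{\mu_s}(Z_s)\,ds-\sum_{\tau_n<T}c_{\iota_{n-1},\iota_n}(Z_{\tau_n})\Big].
\end{equation}

Under full information, time discretization is analyzed in \cite{GKP,CR}. For Lipschitz data and state dependent costs, \cite{GKP} gives the rate $(\delta\log(1/\delta))^{1/2}$. Complete error bounds for quantization and local regression appear in \cite{GKP,ACLP,LM}, and they lead to work bounds whose exponent grows with the dimension. Ye and Wong \cite{YW} prove approximation guarantees for neural networks in high dimension. For optimal stopping with $N$ dates, Chen and Goldberg \cite{CG} reach accuracy $\varepsilon$ on any state space with $\exp(O(\varepsilon^{-2}))N^{O(1/\varepsilon)}$ simulations.

\subsection{Numerical schemes under partial information}
Problem \eqref{value} was introduced by Li, Nystr\"om and Olofsson \cite{LNO}. Their main result, Theorem~6.1, assumes that \eqref{sde} is linear and Gaussian and that the $c_{i,j}$ depend only on $t$. The leading terms of their $L^2$-error bound are
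\begin{equation}\label{old}
\Big(\delta\log\frac{2T}\delta\Big)^{1/2}+\e_{\rm loc}+\frac\Delta\delta+\frac1{\delta\sqrt{M'p_{\min}}}.
\end{equation}
Here $\e_{\rm loc}$ is a localization error, $\Delta$ is the side of the regression cells, $p_{\min}$ is the smallest cell probability and $M'$ is the number of paths. To make \eqref{old} of order $\varepsilon$ one needs at least of order $\varepsilon^{-3(N_1+N_2)}$ paths. Two questions are left open in \cite{LNO}: to allow state dependent costs, and to find a tractable scheme for nonlinear filters. The obstacle to the second is that the state of a particle filter has a dimension which grows with the accuracy.

There are particle methods for related problems. Ludkovski \cite{L} combines particles with regression for optimal stopping. For regular controls, convergence of time discretizations is studied in \cite{LTT}, and convergence of discrete particle problems in \cite{LTY}. Bayraktar, Ekren, He and Zhang \cite{BEHZ} prove the sharp rate $M^{-1/2}$ for $M$ likelihood weighted particles on the torus. We know of no published polynomial bound for the work of solving the resulting particle problems.

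\subsection{Contribution of the paper}
Theorem \ref{main} improves the result of \cite{LNO} in three ways.
\begin{enumerate}
\item It covers nonlinear, possibly degenerate, dynamics with $C^{2,1}_b$ coefficients and costs depending on $(x,y,t)$, as well as the Kalman--Bucy model of \cite{LNO}.
\item The error is $C(\delta+M^{-1/2}+\e)$. It is of first order in $\delta$, and no term deteriorates as $\delta\to0$.
\item If the costs satisfy the uniformly strict triangle inequality \eqref{ST}, accuracy $\varepsilon$ is reached with work $C\varepsilon^{-4\gamma}$, where $\gamma$ is an absolute constant. Without \eqref{ST} we only obtain $\exp(C\log^2(2/\varepsilon))$.
\end{enumerate}
The constant $C$ depends on the data, including the dimensions. The exponent $\gamma$ is far too large for practical use, so (3) is a statement about complexity.

Several ingredients are known. First order Bermudan approximation for regular obstacles is classical in optimal stopping, see \cite{BP}, and first order discretization of the filter goes back to Picard \cite{P}. A controller who sees all the particles is used in \cite{BEHZ,LTY}. We use the random trees of \cite{BG} and multilevel corrections as in \cite{G}. Our algorithm calls itself at lower accuracy, as multilevel Picard methods do \cite{EHJK}.

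The step which gives (3) is a reduction of switching to $O(\log(1/\varepsilon))$ nested stopping problems, combined with a stopping algorithm for which each level of nesting costs only a constant factor (Proposition \ref{stop}).

\subsection{Organization of the paper}
Section 2 lists the assumptions. Section 3 estimates the effect of sampling the observation, and Section 4 collects facts on switching in discrete time. The scheme is described in Section 5. The main theorem is stated and proved in Section 6, and Section 7 discusses what remains open.

\section{Preliminaries and Assumptions}
\noindent
A function is in $C^{2,1}_b$ if it is bounded and continuous together with two derivatives in space and one in time. Let $\HH$ be the generator of $Z$, including $\partial_t$. Throughout, $f_i,c_{i,j}\in C^{2,1}_b$ and, for some $\nu>0$,
\begin{equation}\label{costs}
c_{i,i}=0,\qquad c_{i,j}\ge\nu\quad(i\ne j),\qquad c_{i,j}+c_{j,l}\ge c_{i,l}.
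\end{equation}
We assume one of the following.
\begin{itemize}
\item[(NL)] $b,\sigma,h\in C^{2,1}_b$, and $\pi_0$ is arbitrary.
\item[(KB)] $b$ and $h$ are linear in $x$ and $\sigma$ is independent of $x$, with bounded measurable coefficients. The law $\pi_0$ is Gaussian and the functions $\HH c_{i,j}$ are bounded.
\end{itemize}
The last condition in (KB) holds when the costs depend only on time, as in \cite{LNO}. In case (NL) it always holds. For the polynomial work bound, and only there, we assume
\begin{equation}\label{ST}
c_{i,j}+c_{j,l}\ge c_{i,l}+\nu\qquad\text{whenever }j\notin\{i,l\}.
\end{equation}
This follows from \eqref{costs} if $d=2$. It also holds if each switch costs a fixed fee $\nu$ plus a nonnegative amount obeying the triangle inequality.

Let $L$ be a bound for $|f_i|$, $|c_{i,j}|$ and $|\HH c_{i,j}|$. The numbers $L$ and $\nu$ are known to the algorithm. Put $\delta=T/N$ and $t_k=k\delta$. Constants $C$ depend on the data but not on $N,M,\e$.

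\emph{Work} counts elementary operations on real numbers, evaluations of the data, and draws from uniform laws, normal laws and $\pi_0$. In case (KB) we regard the conditional covariance and the Gaussian integrals of $f_i,c_{i,j}$ as exactly known, as in \cite{LNO}, and available at unit cost. We do the same for the coefficients of the Gaussian transition law in the next section.

\section{The filtering problem}
\noindent
We refer to \cite{BC} for the standard facts used here.

\subsection{The linear case}
Under (KB), the law of $X_t$ given $\mathcal F^Y_t$ is Gaussian, with mean $m_t$ and deterministic covariance. The pair $(m_t,Y_t)$ is an $\mathcal F^Y$-Markov process with Gaussian transitions.

\subsection{The nonlinear case}
Assume (NL). Let $\tP$ be the reference measure, under which $X$ keeps its law and $Y-y$ is a Brownian motion independent of $X$. We write $\|\cdot\|_2$ for the norm of $L^2(\tP)$ and $\tE^X$ for integration over $X$ with $Y$ fixed. Put $h_s=h(X_s,s)$ and
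\[
\EE_k(h)=\exp\Big(\int_0^{t_k}h_s\cdot dY_s-\frac12\int_0^{t_k}|h_s|^2ds\Big),\qquad
\rho_k(\phi)=\tE^X[\EE_k(h)\phi(Z_{t_k})].
\]
Then $\E[\chi\,\phi(Z_{t_k})]=\tE[\chi\,\rho_k(\phi)]$ for bounded $\mathcal F^Y_{t_k}$-measurable $\chi$. Since $h$ is bounded, each positive or negative moment of $\EE_k(h)$ given $X$ is bounded by a constant. The same holds for any bounded integrand independent of $Y$.

Let $\bar h_s$ be the average of $h$ over the interval $[t_l,t_{l+1})$ containing $s$, and put $\bar\rho_k(\phi)=\tE^X[\EE_k(\bar h)\phi(Z_{t_k})]$. We need a version of Picard's estimate \cite{P} which requires no regularity of $\phi$.

\begin{lemma}\label{picard}
For bounded Borel $\phi$ we have $\|\rho_k(\phi)-\bar\rho_k(\phi)\|_2\le C\delta\|\phi\|_\infty$.
\end{lemma}
\begin{proof}
Let $\|\phi\|_\infty=1$. Put $e=h-\bar h$, $I=\int_0^{t_k}e\cdot dY$, $q=\int_0^{t_k}|e|^2ds$ and $\Xi=\EE_k(\bar h)\phi(Z_{t_k})$. Since $e$ has mean zero on each grid interval,
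\[
\rho_k(\phi)-\bar\rho_k(\phi)=\tE^X[\Xi I]+\tE^X[\Xi(\exp(I-q/2)-1-I)].
\]
For the same reason, given $X$, the variable $I$ is centered Gaussian with variance $q$ and independent of $(Y_{t_l})_l$, hence of $\Xi$. Now $q$ is bounded and $\tE q^2\le C\delta^2$. So the last term has second moment at most $C\tE[\exp(q)-1-q]\le C\delta^2$.

Writing the square with two independent copies of $X$ and conditioning on $(Y_{t_l})_l$, we get
\[
\|\tE^X[\Xi I]\|_2^2=\tE\int_0^{t_k}|\tE^X[\Xi e_s]|^2ds.
\]
By It\^o's formula, $h_s$ is the sum of a uniformly Lipschitz function of $s$ and a martingale $\mathcal M$ with bounded volatility. Thus $e_s=e'_s+O(\delta)$, where $e'_s$ is $\mathcal M_s$ minus the average of $\mathcal M$ over the grid interval. For fixed $r\in[0,\delta)$ the variables $e'_{t_l+r}$, $l<k$, are orthogonal coordinatewise, with second moments at most $C\delta$. Bessel's inequality gives
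\[
\sum_{l<k}|\tE^X[\Xi e'_{t_l+r}]|^2\le C\delta\,\tE^X[\Xi^2].
\]
Integrating over $r$ finishes the proof.
\end{proof}

\section{Dynamic programming in discrete time}
\begin{definition}
A \emph{switching chain} is a Markov chain $(S_k)_{k\le N}$ on a Borel space, whose state includes the date, with payoff rates $F_k(j)$ and costs $K_k(i,j)$ which are functions of $S_k$. We require that $|F_k|,|K_k|\le L$, that $K_k$ satisfies \eqref{costs}, and that
\begin{equation}\label{drift}
|\E_kK_{k+1}(i,j)-K_k(i,j)|\le L\delta,
\end{equation}
where $\E_k$ denotes expectation given the past at date $k$.
\end{definition}
A strategy earns $\sum_{k<N}(\delta F_k(\mu_k)-K_k(\mu_{k-1},\mu_k))$. The values are functions of the state, bounded by $LT$, and are given by $V_N=0$ and
\[
Q_k(j)=\delta F_k(j)+\E_kV_{k+1}(j),\qquad V_k(i)=\max_j\{Q_k(j)-K_k(i,j)\}.
\]
The optimal strategy chooses a maximizer at each date. Values do not change if the filtration is enlarged in such a way that the chain remains Markov. We use this freely, also for stopping problems. Define the \emph{gaps}
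\[
\Gamma_k(i,j)=V_k(i)-V_k(j)+K_k(i,j).
\]

\begin{lemma}\label{dp}
\begin{enumerate}
\item[(i)] Suppose that, for every $k$, the payoff of $\mu$ after date $k$ has $\E_k$-expectation at least $-LT-2$. Then $\E_0\NN(\mu)^p\le p!B^p$ for all integers $p\ge1$, where $B=1+(2LT+2)/\nu$. This part does not use the Markov property.
\item[(ii)] $\Gamma_k\ge0$ and $\E_k\Gamma_{k+1}\le\Gamma_k+4L\delta$.
\item[(iii)] Let $K$ satisfy \eqref{ST}. If the optimal strategy switches from $i$ to $j$ at date $k$ and leaves $j$ at date $k'$, then $\Gamma_k(i,j)=0$ and $\Gamma_{k'}(i,j)\ge\nu$.
\item[(iv)] If switches are allowed only at every $r$th date, the value decreases by at most $6L^2T(r-1)\delta/\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\chi_k$ indicate a switch at date $k$. Each switch costs at least $\nu$, so $\E_k\sum_{l\ge k}\chi_l\le B$. Now use $\NN^p\le p!\sum_{k_1\le\dots\le k_p}\chi_{k_1}\cdots\chi_{k_p}$ and condition successively.

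(ii) The triangle inequality gives $\Gamma_k\ge0$. Clearly $\E_kV_{k+1}(i)\le V_k(i)+L\delta$. If $l$ is a maximizer for $V_k(j)$, then by \eqref{drift}
\[
\E_kV_{k+1}(j)\ge\E_k[V_{k+1}(l)-K_{k+1}(j,l)]\ge V_k(j)-2L\delta.
\]
One more use of \eqref{drift} gives the claim.

(iii) At the first switch $V_k(i)=Q_k(j)-K_k(i,j)\le V_k(j)-K_k(i,j)$, so $\Gamma_k(i,j)=0$. Likewise $\Gamma_{k'}(j,l)=0$ for some $l\ne j$. By \eqref{ST}, $\Gamma_{k'}(i,j)+\Gamma_{k'}(j,l)\ge\Gamma_{k'}(i,l)+\nu\ge\nu$.

(iv) The optimal strategy earns at least $-LT$, so $\E\NN\le2LT/\nu$. Postpone each switch to the next allowed date, or to $N$. The running payoff changes by at most $2L(r-1)\delta\NN$. By \eqref{drift} and optional stopping, the expected costs change by at most $L(r-1)\delta\,\E\NN$. Merging simultaneous switches and deleting those at date $N$ does not increase the costs.
\end{proof}

\section{The numerical approximation scheme}
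\noindent
The scheme has four steps. We discretize time, replace the filter by a switching chain which can be simulated, reduce switching to nested stopping problems, and solve these by discarding dates. We first fix some conventions on randomized procedures.

An \emph{$\eta$-oracle} for a function $\psi$ is a randomized procedure, with a deterministic bound on its work, which on input $x$ returns a number within $\eta$ of $\psi(x)$ with probability at least $3/4$. An unbiased estimator of variance $s^2$ gives one by averaging $\lceil4s^2/\eta^2\rceil$ copies. The median of $O(\log(1/q))$ runs fails with probability at most $q$.

When we say that $\psi(x)$ is \emph{estimated within $\eta$}, we mean that such a median is computed with fresh randomness. In the analysis these estimates are \emph{idealized}: a failed output is replaced by $\psi(x)$, so that the error never exceeds $\eta$. The real and the idealized computation can be coupled to agree until the first failure. The probability that they differ is therefore at most the expected sum of the failure probabilities of all estimates made in the idealized computation.

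We also use the \emph{random tree} method \cite{BG}. It runs the dynamic programming recursion with each conditional expectation replaced by an average over $n'$ simulated successors. With $d$ modes and sampled quantities bounded by $B'$, each decision date adds at most $dB'/\sqrt{n'}$ to the expected maximal error. For $n$ decision dates the tree has $O((n')^n)$ nodes.

\subsection{Step 1 -- Bermudan approximation}
Let
\[
v_i^\Pi=\sup_\mu\E\sum_{k<N}(\delta f_{\mu_k}-c_{\mu_{k-1},\mu_k})(Z_{t_k}),
\]
where $\mu_{-1}=i$ and $\mu_k$ is $\mathcal F^Y_{t_k}$-measurable.

\subsection{Step 2 -- Replacing the filter by a switching chain}
In case (KB) take $S_k=(k,m_{t_k},Y_{t_k})$, and let $F_k,K_k$ be the expectations of $f(Z_{t_k}),c(Z_{t_k})$ given $\mathcal F^Y_{t_k}$. Then \eqref{drift} is Dynkin's formula, and $V_0(i)=v_i^\Pi$.

In case (NL) the state consists of $k$, a value $Y_{t_k}$, and $M$ particles $\hat X^\alpha$ with weights $w^\alpha$ summing to one. Initially $Y_0=y$, the particles are independent with law $\pi_0$, and $w^\alpha=1/M$. A transition is made as follows.
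\begin{enumerate}
\item Move each particle independently by $N$ Euler steps of length $\delta/N$. Let $\hat h^\alpha$ be the average of $h$ over the starting points of these steps.
\item Draw an index $\alpha^*$ with law $w$ and a standard normal vector $\mathsf n$. Increase $Y$ by $\Delta Y=\delta\hat h^{\alpha^*}+\sqrt\delta\,\mathsf n$.
\item Multiply $w^\alpha$ by $\exp(\hat h^\alpha\cdot\Delta Y-\delta|\hat h^\alpha|^2/2)$ and normalize.
\end{enumerate}
This takes work $CMN$. Put $F_k(j)=\sum_\alpha w^\alpha f_j(\hat X^\alpha,Y_{t_k},t_k)$ and define $K_k$ in the same way. By Bayes' formula,
\[
\E_kK_{k+1}(i,j)=\sum_\alpha w^\alpha\,\E_k\,c_{i,j}(\hat X^\alpha_{t_{k+1}},Y_{t_k}+\delta\hat h^\alpha+\sqrt\delta\,\mathsf n,t_{k+1}).
\]
It\^o's formula for the Euler scheme now gives \eqref{drift}, after enlarging $L$ in terms of the bounds on the data. In both cases $K$ inherits \eqref{costs}, and also \eqref{ST} when it holds.

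\subsection{Step 3 -- Reduction to stopping problems}
We use stopping problems of the following form. A Markov chain $(\mathsf S_k)$ enters a set $\partial$ at a time $\zeta\le n$, from any starting state. Each state has a label $\ell(x)\in\{1,\dots,d\}$. Given bounded functions $g,\xi_1,\dots,\xi_d$, put
\begin{equation}\label{stopping}
\begin{gathered}
H_j(x)=\E_x\xi_j(\mathsf S_\zeta),\qquad G(x)=g(x)+H_{\ell(x)}(x),\\
u(x)=\sup_{\tau\le\zeta}\E_xG(\mathsf S_\tau).
\end{gathered}
\end{equation}
The functions $g,\ell$ are known, while the $\xi_j$ are available only through oracles. We call the problem \emph{plain} if there is one label and $\xi_1=0$.

Suppose that \eqref{ST} holds, and let $\kappa\in(0,\nu/(12d^2))$ be a constant to be chosen. Attach to each $S_k$ estimates $\hat\Gamma_k$ of the gaps within $\kappa$. By Lemma \ref{dp}(iv) and a random tree of bounded size, an oracle for this needs only $CN$ transitions.

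Let $\vartheta_0$ be the starting date. Let $\vartheta_{m+1}$ be the first date $k>\vartheta_m$ such that
\[
\hat\Gamma_{k_0}(i,j)\le\kappa\quad\text{and}\quad\hat\Gamma_k(i,j)\ge\nu-\kappa
\]
for some $i\neq j$ and some $k_0\in[\vartheta_m,k)$. If there is no such date, let $\vartheta_{m+1}=N$. The intervals $[\vartheta_m,\vartheta_{m+1})$ are the \emph{epochs}. Let $V^{[m]}(i)$ be the best expected payoff over the first $m$ epochs, starting in mode $i$, with at most one switch per epoch. It is a function of $(S_{\vartheta_0},\hat\Gamma_{\vartheta_0})$ bounded by $LT$, and $V^{[0]}=0$.

With $I_k(j)=\sum_{\vartheta_0\le l<k}\delta F_l(j)$, dynamic programming shows that $V^{[m]}(i)$ is the value of \eqref{stopping} for the following data. Each date $k<\vartheta_1$ is split into $d$ consecutive copies, labelled $j=1,\dots,d$, the chain ends at $\vartheta_1$, and
\begin{equation}\label{recursion}
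g=I_k(i)-I_k(j)-K_k(i,j),\qquad \xi_j=I_{\vartheta_1}(j)+V^{[m-1]}_{\vartheta_1}(j).
\end{equation}
The final state has label $i$ and $g=0$. The state records $S_k$, $\hat\Gamma_k$, $I_k$, the label, and the pairs for which $\hat\Gamma\le\kappa$ has occurred in the epoch. We may take $n=dN$.

If \eqref{ST} is not assumed, we let $V^{[m]}$ denote instead the value with at most $m$ switches, several being allowed at one date. Then $V^{[0]}$ is an ordinary expectation. For $m\ge1$, $V^{[m]}(i)$ is the value of the plain problem with reward
\begin{equation}\label{recursion2}
I_k(i)+\one_{k<N}\max_{j\ne i}\{V_k^{[m-1]}(j)-K_k(i,j)\}.
\end{equation}

\subsection{Step 4 -- Solving a stopping problem by sieving the dates}
Consider \eqref{stopping}, scaled so that $|g|,|\xi_j|\le1/2$. We construct an $\e$-oracle for $u$ from oracles for $u$ with tolerance at least $2\e$. For tolerance at least $1$ the output $0$ will do. On $\partial$ we have $u=g+\xi_\ell$, so we consider starting points outside $\partial$.

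A \emph{sieve} is a Markov kernel which gives each state one of the statuses \emph{skip}, \emph{visit} and \emph{halt}, and gives halt on $\partial$. Start the chain at $x_0$ and draw the statuses of the later states independently. Let $x_1,\dots,x_\varrho$ be the states which are not skipped, up to and including the first halt. Put
\[
u'(x)=\sup_{\tau\le\varrho}\E_xG(x_\tau)\le u(x),\qquad r(x)=\E_xG(x_1)-G(x).
\]
A state is \emph{visitable} if it gets the status visit with positive probability.

A \emph{surrogate of tolerance $\eta$} is a function $\bar G=g+\bar H_\ell$, where $\bar H_j(x)=\E_x\hat\xi_j(\mathsf S_\zeta)$ and $\hat\xi_j$ is an idealized estimate of $\xi_j$ within $\eta$. We take $\hat\xi_j=0$ if $\eta\ge1$. Along the chain, $H_j-\bar H_j$ is a martingale bounded by $\eta$. Let $\bar r$ be defined like $r$, with $\bar G$ in place of $G$.

A \emph{stage of size $R$} consists of a sieve, a surrogate of tolerance $R\e/8$, and three procedures, called \emph{primitives}. Given $x$, the first draws $x_1$ and its status. The other two return unbiased estimators of $\bar G(x)$ and $\bar r(x)$ with variance at most $\e^2$.

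Let $R_0\ge2^{10}d$ be a constant to be chosen, let $R_{l+1}=R_l^{1.1}$, and let $J$ be the first index with $R_J\ge\max(n,8/\e)$. In the stage of size $R_J$, every state outside $\partial$ is a visit and $\bar G=g$. For $R=R_{J-1},\dots,R_0$ we pass from size $R^{1.1}$ to size $R$ by four operations, each applied to the result of the previous one. Put
\[
\eta=R\e,\qquad\theta=\e/R.
\]
All estimates introduced here have failure probability at most $\exp(-R^{24})$.
\begin{enumerate}
\item[(A)] Replace the surrogate by one of tolerance $\eta/8$.
\item[(B)] At each visit estimate $u$ within $\eta/8$ and $\bar G$ within $\eta/16$. Change the status to skip if the first estimate exceeds the second by more than $2\eta/3$.
\item[(C)] At each visit estimate $\bar r$ within $\eta/2$. Change the status to halt if the estimate is below $-2\eta$.
\item[(D)] Let $\beta$ be the minimum of $\varrho$ and an independent geometric variable on $\{1,2,\dots\}$ with mean $R^8$. Put
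\[
z(x)=\bar G(x)-\E_x\bar G(x_\beta)=-\E_x\sum_{k<\beta}\bar r(x_k).
\]
At each visit $x$ estimate $z(x)$ within $\theta/2$ and round to the nearest $\hat z\in\theta\mathbb Z$. The \emph{type} of the visit is $(\ell(x),\hat z)$. The visit is \emph{high} if $\hat z>3\eta$, and \emph{low} otherwise.

A high visit becomes a halt with probability $R^{-18}$.

At a low visit make $\lceil R^2\rceil$ independent trials. A trial simulates $x_1,\dots,x_{\beta-1}$ from $x$, with their types, and succeeds if the type of the present visit occurs among them. Change the status to skip if all trials succeed.
\end{enumerate}
Thus (D) discards an opportunity to stop when an equivalent one is very likely to follow soon. The primitives are constructed in Lemma \ref{primitives}.

In the stage of size $R_0$ apply (A) once more, to get a surrogate of tolerance $\e/10$. Let $n_1=\lceil R_0^{22}\rceil$, and let $\hat r_k$ be an estimate of $\bar r(x_k)$ within $\e/(10n_1)$. Then
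\begin{equation}\label{last}
u_*(x)=\sup_{1\le\tau\le\varrho\wedge n_1}\E_x\sum_{1\le k<\tau}\hat r_k
\end{equation}
is the value of a plain problem whose horizon depends on neither $n$ nor $\e$. We return $\bar G(x)+(\bar r(x)+u_*(x))^+$, with each of the three terms computed within $\e/10$. The method for $u_*$, and a limit on the total work, are fixed in the proof of Proposition \ref{stop}.

The output $\tilde v_i$ of the whole scheme is obtained by drawing $S_0$ once, computing $V^{[m]}_0(i)$ by Steps 3 and 4 in $O(\log(2/\e))$ independent runs, and truncating the median to $[-LT,LT]$. The parameters $m$ and $\kappa$ are fixed in Section \ref{final}.

\section{Convergence analysis}
\begin{theorem}\label{main}
Assume that $f_i,c_{i,j}\in C^{2,1}_b$, that \eqref{costs} holds, and either {\rm(NL)} or {\rm(KB)}. There are an absolute constant $\gamma$ and a constant $C$ depending on the data such that, for all $N,M\ge1$ and $\e\in(0,1]$,
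\[
\Big\|\max_i|v_i-\tilde v_i|\Big\|_{L^2}\le C\big(\delta+M^{-1/2}+\e\big).
\]
If \eqref{ST} holds, the work is at most $C(MN/\e)^\gamma$. Otherwise it is at most $M\exp(C\log^2(2N/\e))$. In case {\rm(KB)} the term $M^{-1/2}$ is absent and one takes $M=1$.

In particular, an $L^2$-error at most $\varepsilon\in(0,1]$ is reached with work $C\varepsilon^{-4\gamma}$ under \eqref{ST}, and with work $\exp(C\log^2(2/\varepsilon))$ in general.
\end{theorem}
We write $v_i-\tilde v_i=E_1+E_2+E_3$, where
\[
E_1=v_i-v_i^\Pi,\qquad E_2=v_i^\Pi-V_0(i),\qquad E_3=V_0(i)-\tilde v_i.
\]

\subsection{Preliminary lemmas}
Both lemmas concern Step 4, with idealized estimates.

\begin{lemma}\label{sieve}
For $R=R_0,\dots,R_J$ the stage of size $R$ satisfies
\begin{enumerate}
\item[(a)] $0\le u-u'\le20\e/R$;
\item[(b)] $\E_x\varrho\le R^{20}$ for all $x\notin\partial$;
\item[(c)] $u-G\le R\e$ and $|\bar r|\le R^{24}\e$ at visitable states.
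\end{enumerate}
\end{lemma}
\begin{proof}
This is clear for $R_J$. Suppose it holds for size $R^{1.1}$. The operations do not increase $\varrho$, so $\E_x\varrho\le R^{22}$ throughout. Write $s=u'-G$ and $P\psi(x)=\E_x[\psi(x_1)\one_{\varrho>1}]$ for the current sieve. Then $s=(r+Ps)^+$.

\emph{Operations {\rm(B)} and {\rm(C)}.} In (B) the difference $u-G$ is found with error less than $\eta/3$. At a skipped visit $u-G>\eta/3$, so $s>0$ by (a). The optimal rule, which stops as soon as $s=0$, never stops there. Hence $u'$ is unchanged. At the remaining visits $s\le u-G\le\eta$.

In (C) we find $r$ with error less than $\eta$. At a new halt $r<-\eta$, and $Ps\le\eta$, so $s=0$. Again $u'$ is unchanged, and so is $r$. From now on $P$, $s$, $\varrho$ and $(x_k)$ refer to the sieve after (C). With $a=s-r-Ps$ we have, at visitable states,
\begin{equation}\label{range}
0\le s\le\eta,\qquad-3\eta\le r\le\eta,\qquad0\le a\le3\eta.
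\end{equation}
For a visitable $x_0=x$ and a stopping time $\tau\le\varrho$, the Doob decomposition gives
\begin{equation}\label{regret}
u'(x)-\E_xG(x_\tau)=\E_x\Big[\sum_{k<\tau}a(x_k)+s(x_\tau)\one_{\tau<\varrho}\Big].
\end{equation}
We call this quantity the regret of $\tau$.

\emph{The types.} Put $D(x)=\E_x\sum_{k<\beta}a(x_k)$, so that $0\le D\le3R^8\eta$. By \eqref{range} and \eqref{regret}, $G(x)-\E_xG(x_\beta)$ is within $\eta$ of $D(x)$. Hence $|\hat z-D|\le\eta+\eta/4+\theta\le2\eta$. It follows that $D>\eta$ at high visits. It also follows that $-2\eta\le\hat z\le3\eta$ at low visits, so there are at most $6dR^2$ low types.

\emph{Proof of {\rm(b)} and {\rm(c)}.} Let $\phi_k$ be the probability that a trial at the low visit $x_k$ fails, given $x_k$ and its type. Put $\phi_k=0$ at high visits. Mark each index independently with probability $R^{-8}$, and cut $\{1,\dots,\varrho-1\}$ into segments, starting a new segment at each mark. Then $\phi_k$ is the conditional probability, given the past, that visit $k$ is low and is the last one of its type in its segment. The expected number of segments is at most $1+R^{14}$. Therefore
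\[
\E_x\sum_{1\le k<\varrho}\phi_k\le6dR^2(1+R^{14}).
\]
A low visit survives (D) with probability at most $\lceil R^2\rceil\phi_k$. The expected number of high visits up to the first new halt is at most $R^{18}$. So the new sieve has expected length at most $1+R^{18}+24dR^{18}\le R^{20}$.

At a visitable state, the new $\bar r$ is the expectation of a sum of at most $\varrho$ old values $\bar r(x_k)$. Each is bounded by $4\eta$, by \eqref{range}. Since $4\eta R^{22}\le R^{24}\e$, (c) follows.

\emph{The loss from the skips in {\rm(D)}.} We start at a visit $x_0$, whose type and new status are also drawn, and we ignore the new halts for the moment. Consider the rewards
\[
G^\circ_k=G(x_k)+\hat z_k-z(x_k)\quad(k<\varrho),\qquad G^\circ_\varrho=G(x_\varrho),
\]
which are within $\theta$ of $G(x_k)$. For $k<\varrho$ let $a^\circ_k$ be the positive part of $G^\circ_k$ minus the continuation value for these rewards. We claim that at low visits
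\begin{equation}\label{key}
a_k^\circ\le4\eta\phi_k.
\end{equation}
By the Markov property take $k=0$, and let $(j,\hat z_0)$ be the type. Let $\tau$ be the minimum of $\beta$ and the first index $k\ge1$ with this type. In the filtration which also reveals whether $\beta\le k$, the process
\[
\mathcal M_k=\E_k\bar G(x_\beta)+(H_j-\bar H_j)(x_k),\qquad k\le\beta,
\]
is a bounded martingale. For $k<\beta$ its first term equals $\bar G(x_k)-z(x_k)$. So $G^\circ_k-\mathcal M_k=\hat z_0$ at $k=0$, and also at $k=\tau$ if $\tau<\beta$. The event $\tau=\beta$ has probability $\phi_0$, and on it $G_\tau^\circ-\mathcal M_\tau\ge-\eta/4-\theta$. Optional stopping gives
\[
G^\circ_0-\E_0G^\circ_\tau\le\phi_0(\hat z_0+\eta/4+\theta)\le4\eta\phi_0,
\]
which proves \eqref{key}.

Let $\tau^\circ$ be the first index at which $a^\circ_k>0$ and the visit is not skipped, or $\varrho$ if there is none. At $\tau^\circ$ the Snell envelope of $G^\circ$ equals $G^\circ$. As in \eqref{regret}, the regret of $\tau^\circ$ for $G^\circ$ is $\E\sum_{k<\tau^\circ}a^\circ_k$, and only skipped visits contribute. With $n_2=\lceil R^2\rceil$, a low visit is skipped with probability $(1-\phi_k)^{n_2}$. By \eqref{key} and the inequality $n_2\phi(1-\phi)^{n_2}\le1-(1-\phi)^{n_2}$,
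\[
a_k^\circ(1-\phi_k)^{n_2}\le\frac{4\eta}{n_2}\one_{a_k^\circ>0}\big(1-(1-\phi_k)^{n_2}\big).
\]
On $\{\tau^\circ\ge k\}$ the right side is $4\eta/n_2$ times the conditional probability that $\tau^\circ=k$. Summing over $k$ bounds the regret for $G^\circ$ by $4\eta/n_2\le4\theta$. Thus the regret of $\tau^\circ$ for $G$ is at most $6\theta$.

\emph{The loss from the halts in {\rm(D)}.} With $q=1-R^{-8}$ we have $D=a+qPD$, that is, $R^{-8}D=a-q(D-PD)$. Sum this over $k<\tau^\circ$ and take expectations. The terms $a$ contribute at most $6\theta$ by \eqref{regret}, and the terms $D-PD$ telescope. We obtain
\[
\E\sum_{k<\tau^\circ}D(x_k)\le R^8(6\theta+3R^8\eta)\le4R^{16}\eta.
\]
So the expected number of high visits before $\tau^\circ$ is at most $4R^{16}$, and a new halt occurs before $\tau^\circ$ with probability at most $4R^{-2}$. By \eqref{range} and \eqref{regret}, stopping at that halt adds at most $4R^{-2}\eta=4\theta$ to the regret.

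The resulting rule is admissible for the new sieve and has regret at most $10\theta$. Applying it from $x_1$ onwards shows that (D) lowers $u'$ by at most $10\theta$ at every starting point. Finally $20\e/R^{1.1}+10\e/R\le20\e/R$, which proves (a).
\end{proof}

\begin{lemma}\label{primitives}
There is an absolute constant $p\ge3$ with the following property. For $l<J$, a primitive of the stage of size $R_l$ can be executed with an expected total of at most $R_l^p$ of the following items: primitives of size $R_{l+1}$, simulated paths of $\mathsf S$, elementary operations, estimates with failure probability $\exp(-R_l^{24})$, and calls to oracles for $u$ or $\xi_j$ with tolerance at least $R_l\e/8$. A primitive of size $R_J$ needs at most $R_J^p$ paths and operations.
\end{lemma}
\begin{proof}
For size $R_J$, average $g(x_1)-g(x)$ over $\lceil\e^{-2}\rceil$ draws. Now let $R=R_l$ with $l<J$. It suffices to find unbiased estimators with variance $R^{O(1)}\e^2$, since we may average $R^{O(1)}$ copies.

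In (A), the change of $\bar G(x)$ is the expectation of the difference between the new and the old $\hat\xi_{\ell(x)}(\mathsf S_\zeta)$. This difference is bounded by $R^{1.1}\e$. Using it at $x$ and at a draw of $x_1$ corrects both estimators. Afterwards $|\bar r|\le R^{27}\e$ at visitable states, by Lemma \ref{sieve}(c).

Each of (B), (C), (D) turns some visits into skips or halts. To draw the new $x_1$, run the previous sieve and decide the new status at each visit, until the first index $k^*\ge1$ which is not skipped. The new $\bar r(x)$ equals $\E_x\sum_{k<k^*}\bar r(x_k)$, with the previous $\bar r$ on the right. Replace each term by an independent unbiased estimator. The term $k=0$ has variance at most $\e^2$. The other terms are taken at visitable states, where $|\bar r|\le R^{O(1)}\e$, a bound which the same formula preserves. Moreover $k^*\le\varrho$, and $\varrho^2\le2\sum_{k<\varrho}(\varrho-k)$ gives $\E_x\varrho^2\le2R^{44}$. So the variance is $R^{O(1)}\e^2$. The same argument gives an estimator for $z(x)$.

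Every tolerance is at least $\e/(2R)$, each median takes $O(R^{24})$ runs, and each trial has expected length at most $R^{22}$. These bounds hold for every input state, so the expected counts multiply. The number of layers in (A)--(D) is fixed, and the lemma follows.
\end{proof}

\subsection{Step 1: Controlling $E_1$}
\begin{proposition}\label{E1}
$|E_1|\le C\delta$.
\end{proposition}
\begin{proof}
Consider a strategy which switches only on the grid. By It\^o's formula, its expected payoffs in \eqref{value} and in Step 1 differ by at most
\begin{equation}\label{riemann}
\delta\int_0^T\E\max_j|\HH f_j(Z_s)|\,ds\le C\delta.
\end{equation}
Here $\HH f_j$ is bounded in case (NL) and of linear growth in case (KB). Hence $v_i^\Pi\le v_i+C\delta$.

Conversely, never switching earns at least $-LT$, so in \eqref{value} we may assume that $\E\NN(\mu)\le2LT/\nu$. Postpone each switch to the next grid point. The running payoff changes by at most $2L\delta\NN(\mu)$. The modes $\iota_{n-1},\iota_n$ are known at $\tau_n$, so by Dynkin's formula the expected cost of the $n$th switch changes by at most $L\delta\,\PP(\tau_n<T)$. Merge simultaneous switches and delete those at $T$. The total loss is at most $6L^2T\delta/\nu$, and \eqref{riemann} gives $v_i\le v_i^\Pi+C\delta$.
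\end{proof}

\subsection{Step 2: Controlling $E_2$}
\begin{proposition}\label{E2}
In case {\rm(KB)}, $E_2=0$. In case {\rm(NL)}, $\|E_2\|_{L^2}\le C(\delta+M^{-1/2})$.
\end{proposition}
\begin{proof}
Only (NL) needs an argument. Under $\tP$ take independent copies $X^\alpha$ of the signal, independent of $Y$, with their Euler schemes $\hat X^\alpha$. View $\bar h^\alpha$ and $\hat h^\alpha$ as step functions of time. Let $\GG_k$ be generated by the $X^\alpha_0$, and by $Y$ and the noises of the copies up to $t_k$. Put
\begin{align*}
\rho^M_k(\phi)&=\frac1M\sum_\alpha\EE_k(\bar h^\alpha)\phi(X^\alpha_{t_k},Y_{t_k},t_k),\\
\hat\rho_k(\phi)&=\frac1M\sum_\alpha\EE_k(\hat h^\alpha)\phi(\hat X^\alpha_{t_k},Y_{t_k},t_k).
\end{align*}
Let $\Delta^*$ be the maximum of $|\rho_k(\phi)-\hat\rho_k(\phi)|$ over $k\le N$ and $\phi\in\{f_i,c_{i,j}\}$. We first show that
\begin{equation}\label{star}
\|\Delta^*\|_2\le C(\delta+M^{-1/2}).
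\end{equation}

Given $Y$, the terms of $\rho^M_k(\phi)$ are independent with mean $\bar\rho_k(\phi)$. By Lemma \ref{picard}, the difference $\Delta_k=\rho_k-\rho^M_k$ therefore satisfies
\begin{equation}\label{fixed}
\|\Delta_k(\phi)\|_2\le C(\delta+M^{-1/2})\|\phi\|_\infty
\end{equation}
for all bounded Borel $\phi$. Let $\mathcal P$ be the transition operator of $Z$ over time $\delta$ under $\PP$. Given the signal, weighting by either $\EE(h)$ or $\EE(\bar h)$ shifts the mean of $Y_{t_{k+1}}-Y_{t_k}$ by $\int_{t_k}^{t_{k+1}}h_s\,ds$. Hence $\tE[\Delta_{k+1}(\phi)|\GG_k]=\Delta_k(\mathcal P\phi)$, and
\[
\Delta_k(\phi)-\sum_{l<k}\Delta_l(\mathcal P\phi-\phi)
\]
is a martingale. For $\phi\in C^{2,1}_b$ we have $\|\mathcal P\phi-\phi\|_\infty\le C\delta$. Doob's inequality and \eqref{fixed} now give $\|\max_k|\Delta_k(\phi)|\|_2\le C(\delta+M^{-1/2})$.

The strong Euler estimate \cite{KP} bounds the $L^4$-norm of $\sup_t|X_t^\alpha-\hat X_t^\alpha|$ by $C(\delta/N)^{1/2}\le C\delta$. Consequently $\tE\|\bar h^\alpha-\hat h^\alpha\|^2\le C\delta^2$, with the norm of $L^2[0,T]$. Given the particle, the second moment of $\EE_N(\bar h^\alpha)-\EE_N(\hat h^\alpha)$ is
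\[
e^{\|\bar h^\alpha\|^2}-2e^{\langle\bar h^\alpha,\hat h^\alpha\rangle}+e^{\|\hat h^\alpha\|^2}\le C\|\bar h^\alpha-\hat h^\alpha\|^2.
\]
Since $\phi$ is bounded and Lipschitz, the inequalities of Doob and H\"older give $\|\max_k|\rho^M_k(\phi)-\hat\rho_k(\phi)|\|_2\le C\delta$. This proves \eqref{star}.

For a $\GG$-adapted strategy put
\[
\mathcal J(\mu)=\tE\Big[\sum_{k<N}\rho_k(\delta f_{\mu_k}-c_{\mu_{k-1},\mu_k})\,\Big|\,\GG_0\Big],
\]
and define $\hat{\mathcal J}(\mu)$ in the same way with $\hat\rho$. In $\mathcal J$ the particles act only as independent randomization. Its maximum is therefore $v_i^\Pi$, attained by the $\mathcal F^Y$-strategy given by backward induction. Under the measure $\hat\rho_N(1)\,\tP$, which agrees with $\tP$ on $\GG_0$, the particles, their normalized weights and $Y_{t_k}$ form the chain of Step 2. So $\hat{\mathcal J}$ is the expected payoff in this chain, and its maximum is $V_0(i)$. For every $\mu$,
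\begin{equation}\label{compare}
|\mathcal J(\mu)-\hat{\mathcal J}(\mu)|\le\tE[(T+\NN(\mu))^2|\GG_0]^{1/2}\,\tE[(\Delta^*)^2|\GG_0]^{1/2}.
\end{equation}
Let $\mu$ be one of the two maximizers, and let $\Lambda$ be the corresponding density, $\rho_N(1)$ or $\hat\rho_N(1)$. Lemma \ref{dp}(i) gives $\tE[\Lambda\NN^4|\GG_0]\le C$, and Jensen's inequality gives $\tE[\Lambda^{-1}|\GG_0]\le C$. By Cauchy--Schwarz, $\tE[\NN^2|\GG_0]\le C$. The claim follows from \eqref{star} and \eqref{compare}.
\end{proof}

\subsection{Step 3: Controlling the number of nested problems}
\begin{proposition}\label{trunc}
At every state $|V-V^{[m]}|\le Cq^m$. Under \eqref{ST}, $q=12d^2\kappa/\nu$ and $C$ depends on $\kappa$. In the general case $q=\exp(-1/(2B))$.
\end{proposition}
\begin{proof}
Assume \eqref{ST}. By Lemma \ref{dp}(iii) the optimal strategy switches at most once per epoch. Also, any strategy for the first $m$ epochs can be continued without switching. Hence $|V-V^{[m]}|\le LT\,\PP(\vartheta_m<N)$.

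Fix $(i,j)$, and let $k_0$ be the first date from $\vartheta_m$ on with $\hat\Gamma_{k_0}(i,j)\le\kappa$. By Lemma \ref{dp}(ii), $\Gamma_k(i,j)+\kappa-4L\delta(k-k_0)$ is a nonnegative supermartingale as long as $4L\delta(k-k_0)\le\kappa$. It starts at or below $3\kappa$, so it reaches $\nu-2\kappa\ge\nu/2$ with probability at most $6\kappa/\nu$. Summing over the pairs, we find that the event
\[
\{\vartheta_{m+1}<N,\ \ \delta(\vartheta_{m+1}-\vartheta_m)\le\kappa/(4L)\}
\]
has probability at most $q/2$, given the past at $\vartheta_m$. With $\lambda=(4L/\kappa)\log(2/q)$ this yields
\[
\E_{\vartheta_m}\big[e^{-\lambda\delta(\vartheta_{m+1}-\vartheta_m)}\one_{\vartheta_{m+1}<N}\big]\le q.
\]
By iteration, $\PP(\vartheta_m<N)\le e^{\lambda T}q^m$.

In the general case, keeping only the first $m$ switches of the optimal strategy shows that $0\le V-V^{[m]}\le2LT\,\PP(\NN>m)$. Lemma \ref{dp}(i) gives $\E\exp(\NN/(2B))\le2$.
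\end{proof}

\subsection{Step 4: Controlling the work for one stopping problem}
\begin{proposition}\label{stop}
There are an absolute constant $\gamma_0$ and constants $C_d\ge2$, depending only on $d$, with the following property. Consider \eqref{stopping} with $|g|,|\xi_j|\le1/2$. Suppose that a path from any state, with its values of $g$ and $\ell$, can be simulated with work $\omega\ge1$. Suppose also that each $\xi_j$ has an $\e$-oracle with work $A\e^{-\gamma_0}$ for every $\e\in(0,1)$. Then, for every $\e\in(0,1)$, $u$ has an $\e$-oracle with work at most
\[
C_d(A+\omega n^{\gamma_0})\e^{-\gamma_0}.
\]
For plain problems one may take $A=0$.
\end{proposition}
\begin{proof}
We first check the accuracy of the idealized output. By Lemma \ref{sieve}(a), passing from $u$ to $u'$ loses at most $20\e/R_0$. By (b) and (c), a forced stop at $n_1$ loses at most $R_0\e\,\PP(\varrho>n_1)\le\e/R_0$. The last surrogate and the estimates $\hat r_k$ each contribute $\e/10$, because $\E_x\bar G(x_\tau)=\bar G(x)+\E_x\sum_{k<\tau}\bar r(x_k)$. The three final terms contribute $3\e/10$. The total is less than $\e$.

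By Lemma \ref{sieve}(c) the rewards in \eqref{last} are bounded by $R_0^{47}\e$. After scaling, \eqref{last} is thus a plain problem with horizon $n_1$, to be solved within $R_0^{-O(1)}$. We require failure probability at most $1/20$ for this. The other estimates of the last step get failure probability $\exp(-R_0^{24})$. Let $\Theta$ bound the expected number of primitives of size $R_0$, paths, operations, estimates and calls to $(\e/10)$-oracles or coarser oracles for $\xi_j$ which the last step uses. We run the rest of the proof twice.
\begin{itemize}
\item \emph{First pass, $d=1$.} Solve \eqref{last} by a random tree with branching $R_0^{O(1)}$. If $R_0$ is a large absolute constant, we may take $\Theta=\exp(R_0^{23})$.
\item \emph{Second pass, any $d$.} Solve \eqref{last} by the algorithm for plain problems from the first pass. Then we may take $\Theta=R_0^{p'}$ with $p'$ absolute. Let $R_0$ be a large absolute multiple of $d$.
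\end{itemize}

Since $\prod_{j\le l}R_j\le R_l^{11}$, Lemma \ref{primitives} shows that the expected number of items used at size $R_l$ is at most $\Theta R_l^{11p}$. In both passes, for $R_0$ large, the real and the idealized computation differ with probability at most
\[
2\Theta\sum_{l\ge0}R_l^{11p}\exp(-R_l^{24})\le\frac1{20}.
\]
Choose $\gamma_0\ge14p$ such that
\begin{equation}\label{gamma}
20\,\Theta\sum_{l\ge0}R_l^{11p}(R_l/8)^{-\gamma_0}\le\frac12.
\end{equation}
In the first pass $\Theta$ is absolute, so $\gamma_0$ can be taken absolute. In the second pass $\gamma_0=2(11p+p'+2)$ works for every $d$, because $R_l/8\ge R_l^{1/2}$.

Put $A'=C_d(A+\omega n^{\gamma_0})$. By induction on $\lceil\log_2(1/\e)\rceil$, assume that $u$ has $\eta$-oracles with work $A'\eta^{-\gamma_0}$ for $2\e\le\eta<1$. Only these are called, since $R_l\e/8\ge2\e$. The expected work of the idealized computation is at most
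\[
\mathcal W=\Theta\Big[(A+A')\sum_{l\ge0}R_l^{11p}(R_l\e/8)^{-\gamma_0}+A(\e/10)^{-\gamma_0}+\omega R_J^{12p}\Big].
\]
We abort the computation when its work reaches $20\mathcal W$. By Markov's inequality the total failure probability is at most $3/20<1/4$. Finally, $R_J\le R_0(8n/\e)^{1.1}$ and \eqref{gamma} give
\[
20\mathcal W\le\Big[\tfrac12A'+C'_d(A+\omega n^{\gamma_0})\Big]\e^{-\gamma_0},
\]
where $C_d'\ge1$ depends only on $d$ and not on $C_d$. The choice $C_d=2C'_d$ closes the induction.
\end{proof}

\subsection{The final proof of Theorem \ref{main}}\label{final}
We construct an $\e$-oracle for $V$ at an arbitrary state.

Assume \eqref{ST}, and divide all payoffs by $4LT+2L$, so that the functions in \eqref{recursion} are bounded by $1/2$. Let the gap estimates have failure probability $q_0$, and treat them as idealized for now. A path of the stopping problem then costs $\omega\le CMN^3\log(1/q_0)$. By \eqref{recursion} and Proposition \ref{stop}, the scaled $V^{[m]}$ has $\eta$-oracles with work $A_m\eta^{-\gamma_0}$, where
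\[
A_0=0,\qquad A_m\le C_d\big(A_{m-1}+C\omega N^{\gamma_0}\big).
\]
Hence $A_m\le C\,C_d^m\,\omega N^{\gamma_0}$. Now choose $\kappa=\nu/(12d^2C_d)$, so that $q=1/C_d$ in Proposition \ref{trunc}. Let $m\ge1$ be the least integer for which the bound of that proposition is at most $\e/2$. Then $C_d^m\le C/\e$. So $V^{[m]}$ is computed within $\e/2$, and $V$ within $\e$, with work at most
\[
CMN^{\gamma_0+3}\e^{-\gamma_0-1}\log(1/q_0).
\]
This also bounds the number of gap estimates. Take $q_0=c\,(\e/(MN))^{\gamma_0+4}$ with $c>0$ small. Then they all succeed with probability at least $19/20$. A run therefore succeeds with probability at least $7/10$, which is enough for taking medians.

Without \eqref{ST}, let $\mathcal W_m(\eta)$ be the work of an $\eta$-oracle for $V^{[m]}$. Plain Monte Carlo gives $\mathcal W_0(\eta)\le CMN^2\eta^{-2}$. For $m\ge1$ attach to each state an estimate of the reward \eqref{recursion2} within $\eta/2$, and solve the resulting plain problem within $\eta/2$ by Proposition \ref{stop}. This needs $C(N/\eta)^{\gamma_0}$ paths, and medians of $C\log(2N/\eta)$ runs suffice for the attached estimates. Thus
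\[
\mathcal W_m(\eta)\le C(N/\eta)^{\gamma_0+2}\big(\mathcal W_{m-1}(\eta/2)+MN\big).
\]
By Proposition \ref{trunc} we may take $m\le C\log(2/\e)$, which gives work $M\exp(C\log^2(2N/\e))$.

In either case the median of $C\log(2/\e)$ runs fails with probability at most $\e^2$. Since $|\tilde v_i|,|V_0(i)|\le LT$, we get $\|E_3\|_{L^2}\le C\e$. Together with Propositions \ref{E1} and \ref{E2}, and after summing over $i$, this proves the error and work bounds, with $\gamma=\gamma_0+4$. For the last assertion take $N$ of order $1/\varepsilon$, $M$ of order $\varepsilon^{-2}$ and $\e$ of order $\varepsilon$. \qed

\medskip
The same tools give a strategy which needs only sampled observations.

\begin{corollary}
In case {\rm(NL)} of Theorem \ref{main} there is a randomized strategy which switches only on the grid, uses only $Y_{t_0},\dots,Y_{t_k}$ at time $t_k$, and has expected payoff at least $v_i-C(\delta+M^{-1/2}+\e)$ in \eqref{value}. Its work obeys the bounds of Theorem \ref{main}, with a larger absolute $\gamma$.
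\end{corollary}
\begin{proof}
Run the particles of Step 2, using the observed increments for $\Delta Y$. At date $k$ compute the numbers $Q_k(j)$ with expected maximal error at most $\e/N$, by averaging truncated medians of oracles for $V_{k+1}$ over $C(N/\e)^2$ simulated successors. Choose the mode which is best for these numbers. In the switching chain this loses at most $2\e/N$ per date in conditional expectation. So $\hat{\mathcal J}(\mu)\ge V_0(i)-2\e$, and Lemma \ref{dp}(i) applies. Add the auxiliary randomness to the filtration. The argument after \eqref{compare} shows that $\tE\mathcal J(\mu)\ge\tE\hat{\mathcal J}(\mu)-C(\delta+M^{-1/2})$. Now use \eqref{riemann} and Propositions \ref{E1} and \ref{E2}.
\end{proof}

\section{Summary and future research}
\noindent
For smooth bounded data, optimal switching with a nonlinear filter and state dependent costs can be approximated with first order accuracy in the time step. Under \eqref{ST} the work is polynomial, with an absolute exponent, although the filter is infinite dimensional.

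Two problems remain. First, we do not know whether \eqref{ST} can be removed from the polynomial bound. It is what separates consecutive switches into different epochs. Without it our bound is only quasi-polynomial, and in the Kalman--Bucy case with fixed dimensions we then claim no gain in work over \cite{LNO}. Second, the exponent inherits the size of the random tree in Proposition \ref{stop}. We have neither optimized it nor implemented the scheme, and a version with a moderate exponent would be needed in practice.

\end{document}
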